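\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Efficient Approximate Maximum Likelihood for Multifractal Models with Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov-switching multifractal model describes volatility by $k$ latent components whose frequencies decay at a geometric rate $b$. Applications call for large $k$, but the model has $2^k$ states, and the estimators designed for this case are not known to be efficient. We study the model when $k$ grows with the sample size $T$. Its parameters, including $k$, can be estimated consistently if and only if $Tb^{-k}\to\infty$. Throughout this range, we prove local asymptotic normality and construct a simulation-based estimator that matches four statistics and attains the Cram\'er--Rao bound. Its cost is $T$ times a factor that may diverge arbitrarily slowly. The optimal rates are $\sqrt{Tk}$ for the multiplier, $\sqrt T$ for the frequencies and $\sqrt{T/k}$ for the unconditional variance. The proof rests on a Poincar\'e inequality for the nonlinear filter whose constant does not depend on $k$ or on the data.
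\end{abstract}

\section{Introduction}

The Markov-switching multifractal (hereafter, MSM) model of Calvet and Fisher (2004) generates long memory in volatility from four real parameters and an integer $k$, the number of independent two-state components. Its fit tends to improve with $k$. However, the standard filter tracks $2^k$ probabilities at each date, so the specifications of most interest are those for which maximum likelihood is hardest to use.

Czellar, Frazier and Renault (2020) (hereafter, CFR) address this difficulty with a relative of indirect inference (Gourieroux et al., 1993) that they call Approximate Maximum Likelihood (AML). They compute a score under the false constraint $k=2$ and match it with its counterpart on simulated data. On S\&P500 returns they obtain $k=18$. Their aim is the accuracy of maximum likelihood at a cost that does not depend on $k$. Yet their efficiency result requires the constraint to be true, and their numerical comparison with maximum likelihood is made at $k=4$. It remains open how accurately a model with many components can be estimated, and whether that accuracy can be had at low cost.

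The main contribution of this paper is to answer both questions when $k\to\infty$ with the sample size $T$. Let $b>1$ be the ratio of successive switching frequencies. First, the full parameter vector can be estimated consistently if and only if $Tb^{-k}\to\infty$. Second, under this condition the model is locally asymptotically normal, with three different rates of convergence. Third, under the same condition a modified AML estimator attains the Cram\'er--Rao bound in nearly linear time. In this range the standard filter can need almost $T^{1+\log 2/\log b}$ operations for a single likelihood evaluation. Thus, whenever the model can be estimated at all, there is asymptotically no trade-off between efficiency and computation.

Two ideas lie behind these results.
\begin{itemize}
\item We use a different false constraint. On short blocks of data we freeze the slow components, and we give their sum a flat prior on a lattice. The resulting pseudo-score does not change when volatility is shifted by a whole number of lattice steps. This protects it from the long memory of the data.
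\item The generating polynomial of the MSM filter is, after homogenization, Lorentzian in the sense of Br\"and\'en and Huh (2020). This gives a dimension-free Poincar\'e inequality. From it we deduce that the exact score is close to a sum of short-block scores, even when the memory of the process is almost as long as the sample.
\end{itemize}

For fixed $k$, likelihood theory follows from Bickel and Ritov (1996) and Bickel et al. (1998). The forgetting rates used there are governed by the smallest transition probability, which here is below $b^{-k(k-1)/2}$. Alternatives for large $k$ include particle filters (Calvet et al., 2006), GMM (Lux, 2008) and Whittle estimation (\v Zike\v s et al., 2017). Hameedi (2026) proposes an MSM filter of polynomial cost, which we do not use. To our knowledge, no efficiency bound was previously available for growing $k$, and no estimator was known to attain one.

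Several of our tools have precedents. Kim et al. (2021) introduced conditional Poincar\'e inequalities for filter stability, and Whiteley (2017) obtained dimension-free bounds for Euclidean filters from log-concavity. The link between log-concave polynomials and spectral gaps is due to Anari et al. (2019), and we use the localization argument of Chen and Eldan (2022). Our comparison of nested blocks is modelled on subadditive arguments in homogenization (Armstrong and Smart, 2016). The passage from complete to incomplete data follows Le Cam and Yang (1988).

Section 2 presents the model and the estimator, and Section 3 states the asymptotic theory. Section 4 discusses examples, including the limits of the theory at empirical parameter values. Section 5 concludes. All proofs are in Appendices A, B and C.

\section{Approximate Maximum Likelihood with Frozen Components}

\subsection{Model Setup}

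Returns satisfy $r_{t+1}=\sigma(\prod_{j=1}^kM_{j,t})^{1/2}w_{t+1}$ for $t=0,\dots,T-1$. The innovations $w_t$ are i.i.d. with a known law and are independent of the multipliers. The multipliers are independent stationary Markov chains. At each date, $M_{j,t}$ is redrawn uniformly from $\{m_0,2-m_0\}$, where $1<m_0<2$, with probability
\[
\gamma_j=\bar\gamma\,b^{1-j}.
\]
It therefore changes value with probability $g_j=\gamma_j/2$. We number the components from fastest to slowest, which reverses the usual order.

Let $s_{j,t}=1\{M_{j,t}=m_0\}$, $y_t=\log r_{t+1}^2$ and $\varepsilon_t=\log w_{t+1}^2$. Then
\begin{equation}\label{model}
y_t=c+aS_t+\varepsilon_t,\qquad S_t=\sum_{j=1}^k\Big(s_{j,t}-\frac12\Big),
\end{equation}
where $a=\log\{m_0/(2-m_0)\}$ and $c=\log\sigma^2-k\log\cosh(a/2)$. We take $y=(y_0,\dots,y_{T-1})$ as the data, which loses nothing when $w_t$ is symmetric. Write
\[
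\theta=(c,\bar\gamma,b,a)',\qquad \vartheta=(\bar\gamma,b,a)'\in\mathcal V=(0,1)\times(1,\infty)\times(0,\infty).
\]

\head{Assumption A1 (\textit{Innovations}):} The density $f$ of $\varepsilon_t$ is positive and log-concave, and $\log f$ is three times continuously differentiable. For $r=1,2,3$, the variable $\sup_{|x|\le1}|(\log f)^{(r)}(\varepsilon_t+x)|$ has moments of all orders. The characteristic function $\varphi$ of $\varepsilon_t$ has no real zero.

\head{Assumption A2 (\textit{Many Components}):} The true values $\theta_T$ and $k=k_T$ satisfy $\vartheta_T\to\vartheta^0\in\mathcal V$, $k\to\infty$ and $Tb_T^{-k}\to\infty$.

\medskip
The sequence $c_T$ is unrestricted. Assumption A2 implies $k=O(\log T)$. The rate matrix will be
\[
R_T=\sqrt T\,\diag\big(1,1,1,\sqrt k/2\big).
\]
If $\theta_T$ satisfies A2, so does $\theta_T+R_T^{-1}h_T$ for any bounded sequence $h_T$.

\subsection{Pseudo-Score Vector}

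Cut the sample into $n=\lfloor T/L\rfloor$ consecutive blocks $B=[u,u+L)$, and write $y_B=(y_t)_{t\in B}$. For a parameter value $\beta=(c,\bar\gamma,b,a)'$, let $p_m(\cdot\,;\beta)$ be the density of $L$ consecutive observations from \eqref{model} with only $m$ components. If components $m+1,\dots,k$ do not move within a block, they shift it by $a\nu\one$ for some $\nu\in\mathbb Z+(k-m)/2$. For $z\in\mathbb R^L$, we therefore define
\begin{equation}\label{U}
U(z;\beta)=\left[\frac{\sum_\nu\nabla p_m(z-a\nu\one;\beta)}{\sum_\nu p_m(z-a\nu\one;\beta)}\right]_L\in\mathbb R^3 .
\end{equation}
Here $\nabla$ is the gradient in $(c,\bar\gamma,b)$, and $[\cdot]_L$ clips each coordinate to $[-L,L]$. The sums run over those $\nu\in\mathbb Z+(k-m)/2$ with $|z_1-c-a\nu|\le a(m+L)$. By construction, $U(z+a\one;\beta)=U(z;\beta)$.

Put $U_B=U(y_B;\beta)$, with first coordinate $U_{B,1}$. Let $\bar y_*$ be the average of the first observations $y_u$ of the blocks. The pseudo-score and the estimated information are
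\[
\Psi_T(y;\beta)=\frac1{\sqrt T}\sum_B\begin{pmatrix}U_B\\[2pt] \dfrac{2(y_u-\bar y_*)}{a\sqrt k}\,U_{B,1}\end{pmatrix},\qquad
\hat I=\frac1T\sum_BU_BU_B',\qquad \hat{\mathcal I}=\diag(\hat I,\hat I_{11}).
\]

\head{Assumption A3 (\textit{Tuning}):} $L$ and $m$ are functions of $k$, and $L$ is a power of two. As $k\to\infty$, we have $L\to\infty$, $m/\log L\to\infty$ and $L+m=O(\log k)$.

\subsection{Pseudo-Score Matching and AML Estimation}

The preliminary estimator is built in two steps.

\head{Step 1.} For $r=1,2,3$,
\[
E(y_{t+r}-y_t)^2-2\Var\varepsilon_t=\frac{a^2}2\sum_{j\le k}\{1-(1-\gamma_j)^r\}.
\]
These three moments are a fixed invertible linear function of
\[
\Gamma_r=a^2\sum_{j\le k}\gamma_j^r=(1-b^{-rk})\,\Phi_r(\vartheta),\qquad \Phi_r(\vartheta)=\frac{a^2\bar\gamma^r}{1-b^{-r}},\qquad r=1,2,3 .
\]
Sample moments thus give an estimator $\hat\Gamma$. The map $\Phi$ has a smooth inverse on its open range. Indeed, $\Phi_1\Phi_3/\Phi_2^2=1+b/(1+b+b^2)$ has a negative derivative for $b>1$, and $\Phi_1,\Phi_2$ then determine $\bar\gamma$ and $a$.

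Set $\vartheta^{(0)}=\Phi^{-1}(\hat\Gamma)$. With $s_y^2$ the sample variance, let $\hat k$ be the integer nearest to $4(s_y^2-\Var\varepsilon_t)/(a^{(0)})^2$. Let $\tilde\vartheta=(\tilde\gamma,\tilde b,\tilde a)'$ be the result of $\lceil\log T\rceil$ iterations, starting from $\vartheta^{(0)}$, of
\begin{equation}\label{iter}
\vartheta\longmapsto\Phi^{-1}\Big(\big(\hat\Gamma_r/(1-b^{-r\hat k})\big)_{r\le3}\Big).
\end{equation}

\head{Step 2.} Log-volatility lies on a lattice, which we locate with a statistic akin to the quantogram of Kendall (1974). Round $\tilde a$ to the grid $T^{-1/2}\mathbb Z$. Put $\omega=2\pi/\tilde a$, $\tilde c=\bar y-E\varepsilon_t$ and $Z_t=(-1)^{\hat k}e^{\ii\omega(y_t-\tilde c)}/\varphi(\omega)$, where bars denote sample means. Define
\[
c^\dagger=\tilde c+\frac{\arg\bar Z}{\omega},\qquad
a^\dagger=\frac1\omega\Big\{2\pi+\frac{4}{\tilde a\hat kT}\sum_{t=1}^{T-1}(y_{t-1}-\bar y)\operatorname{Im}(Z_t/\bar Z)\Big\}.
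\]
From here on, $\hat k$ replaces $k$ in $R_T$, $L$, $m$ and $\Psi_T$ when the estimator is computed. Let $\hat\beta_T$ be $(c^\dagger,\tilde\gamma,\tilde b,a^\dagger)'$ rounded to the grid $R_T^{-1}\mathbb Z^4$.

\head{Definition 1:} Let $\tilde y^{(1)},\dots,\tilde y^{(H)}$ be independent paths of length $T$ simulated at $(\hat\beta_T,\hat k)$, and evaluate $\hat{\mathcal I}$ at $(y,\hat\beta_T)$. The AML estimator is $(\hat\theta_{T,H},\hat k)$, where
\begin{equation}\label{AML}
\hat\theta_{T,H}=\hat\beta_T+R_T^{-1}\hat{\mathcal I}^{-1}\Big\{\Psi_T(y;\hat\beta_T)-\frac1H\sum_{l=1}^H\Psi_T(\tilde y^{(l)};\hat\beta_T)\Big\}.
\end{equation}
When any of the preceding formulas is undefined, the estimator takes an arbitrary value. The proofs show that this happens with vanishing probability.

\subsection{Comparison with Existing Approaches}

Equation \eqref{AML} is one Newton step towards matching observed and simulated pseudo-scores. As in CFR, there is one equation for each continuous parameter, and simulation removes the bias caused by the false constraint. This is why $L$ and $m$ need not be tied to a power of $T$.

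Block likelihoods for hidden Markov models go back to Ryd\'en (1994). The new feature of \eqref{U} is the flat sum over $\nu$. Lux (2008) also removes the slow components, by differencing the data. Differencing is invariant to all shifts, so it discards the position of the lattice. The statistic \eqref{U} is invariant to lattice shifts only, and it retains that information.

\section{Asymptotic Distribution of the AML Estimator}

\subsection{Consistency}

\head{Proposition 1:} (i) Under Assumptions A1 and A2, $P(\hat k=k)\to1$ and $R_T(\hat\beta_T-\theta_T)=O_P(1)$.

(ii) Fix $\vartheta$ and $k\ge2$. Any test between $(k,\sigma^2)$ and $(k-1,m_0\sigma^2)$, or between $(k,\sigma^2)$ and $(k,e^a\sigma^2)$, has error probabilities that sum to at least $\frac12(1-\gamma_k/2)^T$. \done

If $Tb^{-k}$ is bounded along a subsequence, the bound in (ii) does not vanish. No estimator of $k$ is then consistent under both hypotheses. The same is true for $\log\sigma$, even when $k$ is known. The last condition of A2 is therefore necessary as well as sufficient. Bacry et al. (2013) describe a similar obstruction for log-normal cascades observed over less than their correlation length.

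\subsection{Asymptotic Normality and Efficiency}

Let $l_T(\theta)$ be the exact likelihood with $k$ components, and let $\Delta_T=R_T^{-1}\partial\log l_T(\theta_T)/\partial\theta$ be the normalized score.

\head{Proposition 2:} Under Assumption A1, there is a continuous, positive definite $3\times3$ matrix function $I(\vartheta)$ with the following property. Put $\mathcal I=\diag\big(I(\vartheta^0),I_{11}(\vartheta^0)\big)$. Under Assumption A2, $\Var\Delta_T\to\mathcal I$ and $\Delta_T\to_dN(0,\mathcal I)$, and for every bounded sequence $h_T$,
\[
\log\frac{l_T(\theta_T+R_T^{-1}h_T)}{l_T(\theta_T)}=h_T'\Delta_T-\frac12h_T'\mathcal Ih_T+o_P(1).
\]
\done

Hence $\mathcal I^{-1}$ is the limit of the normalized Cram\'er--Rao bound. It is also the bound in the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapters 8 and 9). It applies to estimators that know $k$ and have unlimited computing time. Our main result is that AML attains it.

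\head{Proposition 3:} Under Assumptions A1--A3, for fixed $H$,
\[
R_T(\hat\theta_{T,H}-\theta_T)\to_dN\Big(0,\Big(1+\frac1H\Big)\mathcal I^{-1}\Big).
\]
If $H\to\infty$ at any rate, then
\[
R_T(\hat\theta_{T,H}-\theta_T)=\mathcal I^{-1}\Delta_T+o_P(1)\to_dN(0,\mathcal I^{-1}).
\]
The estimator requires $O_P\big(TH(L+m)m2^m\big)$ operations, where arithmetic, random draws and evaluations of $f$, $f'$, $\varphi$ and elementary functions have unit cost. \done

Since $L$, $m$ and $H$ may diverge arbitrarily slowly, efficiency can be had at cost $O_P(T\log\log T)$, for example. The limits hold along local perturbations of $\theta_T$, so the estimator is regular. For fixed $\vartheta$ and $H\to\infty$, the delta method gives, in the original parameters,
\[
\sqrt{Tk}\,(\hat m_0-m_0)\to_dN\Big(0,\frac{m_0^2(2-m_0)^2}{I_{11}}\Big),\qquad
\sqrt{\frac Tk}\,\log\frac{\hat\sigma^2}{\sigma^2}\to_dN\Big(0,\frac{(m_0-1)^2}{I_{11}}\Big).
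\]
Any estimator of $m_0$ with a non-degenerate $\sqrt T$ limit thus has asymptotic efficiency zero. Moreover, long memory costs only a factor $\sqrt k$ in the estimation of $\sigma$, however slowly the number of switches of the slowest component grows.

\subsection{Local Approximation of the Score}\label{sec:local}

Propositions 2 and 3 rest on two structural results. For $x\in\{0,1\}^m$, let $|x|=\sum_jx_j$, and let $x^{(j)}$ be $x$ with coordinate $j$ flipped.

\head{Proposition 4:} Let $X_t\in\{0,1\}^m$ have independent coordinates that switch with probabilities $g_j\le1/2$, with $X_0$ uniform or deterministic. Let $y_t=a|X_t|+\varepsilon_t$, where $f$ is positive and log-concave. For every $t$ and all values of $y_0,\dots,y_{t-1}$, the conditional law $\pi$ of $X_t$ satisfies
\[
\Var_\pi G\le\sum_x\pi(x)\sum_{j=1}^m|G(x)-G(x^{(j)})|^2\qquad\text{for all }G:\{0,1\}^m\to\mathbb R .
\]
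\done

For the second result, construct all the components $j\ge1$ on one probability space. Let $F_{j,t}=1\{s_{j,t+1}\ne s_{j,t}\}$ and $\psi=-(\log f)'$. The latent score for $(c,\bar\gamma,b)$ at date $t$ is
\[
\xi_t=\Big(\psi(\varepsilon_t),\ \sum_{j\ge1}\frac{F_{j,t}-g_j}{g_j(1-g_j)}\,\frac{\partial g_j}{\partial(\bar\gamma,b)}\Big)',\qquad\text{and we set }\ \xi_B=\sum_{t\in B}\xi_t .
\]
For $m\le\infty$ and a block $B=[u,v)$ of length $L$, put
\[
X^m_t=(s_{j,t})_{j\le m},\qquad z_B^m=\Big(\varepsilon_t+a\sum_{j\le m}(s_{j,t}-s_{j,u})\Big)_{t\in B}.
\]
The sum is almost surely finite, since $\sum_jg_j<\infty$. Let $\langle z\rangle$ denote the class of $z$ modulo integer multiples of $a\one$. Define
\[
W_B^m=E[\xi_B\mid X_u^m,X_v^m,z_B^m],\qquad V_B^m=E[\xi_B\mid\langle z_B^m\rangle],\qquad I_L^m=\frac1L\Var W_B^m .
\]
Thus $W_B^m$ is the score of an observer who is told every component at both ends of the block. By contrast, $V_B^m$ uses only the data in the block, up to a lattice shift.

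\head{Proposition 5:} Under Assumption A1, let $L\to\infty$ along powers of two. Uniformly on compact subsets of $\mathcal V$, the matrices $I_L^\infty$ decrease to a continuous limit $I(\vartheta)$, and
\[
\|W_B^\infty-V_B^\infty\|_4=o(\sqrt L).
\]
\done

Here $\|\cdot\|_p$ is the $L^p$ norm. The limit $I(\vartheta)$ is the matrix in Proposition 2.

\section{Examples}

\subsection{Returns and Durations}

For Gaussian returns, $\log f(x)=x/2-e^x/2+\text{const}$ and $|\varphi(\omega)|^2=1/\cosh(\pi\omega)$, so A1 holds. For Student returns, $\log f(x)=x/2-\alpha_1\log(1+\alpha_2e^x)+\text{const}$ with $\alpha_1,\alpha_2>0$. This is concave with bounded derivatives, and $\varphi$ is a product of gamma functions up to a non-zero factor, so A1 holds again. The duration model of Chen et al. (2013) also takes the form \eqref{model} in logarithms. With geometric switching probabilities and exponential or Weibull innovations of known shape, it is covered as well.

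\subsection{The S\&P500 Estimates of CFR}

CFR report $k=18$, $\bar\gamma=0.1215$, $b=1.5663$ and $m_0=1.2708$, with $T=23{,}202$. At these values $T\gamma_k\approx1.37$. By Proposition 1(ii), any rule for choosing between this model and a rescaled model with 17 components has error probabilities summing to at least $1/4$. Part of the dispersion of $\hat k$ in their simulations is therefore unavoidable.

This lower bound holds in finite samples, whereas Propositions 2 and 3 are asymptotic. Step 2 relies on a signal of strength $|\varphi(2\pi/a)|^2$, which is about $10^{-15}$ at these estimates. That step cannot be expected to work at this sample size, nor should the limit laws for $m_0$ and $\sigma$ be relied on there.

\section{Conclusion}

In the MSM model with many components, a score computed under a suitable false constraint is asymptotically as informative as the exact score. Matching it by simulation gives an efficient estimator in nearly linear time, over the whole range in which the parameters can be consistently estimated.

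Three questions are not settled here. The first is efficient estimation of $(m_0,\bar\gamma,b)$ alone when $Tb^{-k}$ stays bounded. The second is the regime $m_0\to1$, in which the lattice disappears. The third is the case of continuous multipliers, for which Proposition 4 would need a substitute.

\appendix

\section{Proofs of Main Results}

Throughout the appendices, $\vartheta$ ranges over a compact subset of $\mathcal V$. Constants $C$ depend only on this set and on $f$, and variance bounds for vectors are read coordinatewise. Since $|\partial g_j/\partial(\bar\gamma,b)|\le Cjg_j$, the $\xi_t$ are i.i.d. and centred, with moments of all orders. Hence $\|\xi_B\|_p\le C_p\sqrt L$, and the same holds for every conditional expectation of $\xi_B$. For differences $D$ of such variables, we pass from $L^2$ to $L^4$ by $\|D\|_4\le\|D\|_2^{1/3}\|D\|_8^{2/3}$.

Appendix B is self-contained, and Appendix C uses only Appendix B and Section A.1.

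\subsection{Preliminary Bounds}

\head{Lemma 1:} If $Y$ and $Y'$ take values in the same space and $P(Y\ne Y')\le\tau$, then
\[
\|E[Z|Y]-E[Z|Y']\|_2\le C\|Z\|_4\,\tau^{1/4}.
\]

\noindent\textit{Proof.} Take $Z$ scalar. Write the conditional expectations as $\phi(Y)$ and $\phi'(Y')$, let $D$ be their difference, and let $e=\operatorname{sign}(\phi-\phi')$. Then
\[
E[e(Y)\phi(Y)-e(Y')\phi'(Y')]=E[\{e(Y)-e(Y')\}Z].
\]
The integrand on the left equals $|D|$ when $Y=Y'$. H\"older's inequality on $\{Y\neq Y'\}$ gives $\|D\|_1\le6\|Z\|_4\tau^{3/4}$. Now use $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$. \done

We record three facts. First, $W_B^m$ is unchanged if we condition on $(X_u^\infty,X_v^m-X_u^m,z_B^m)$, with the middle vector padded by zeros. This triple, like $\langle z_B^m\rangle$, equals its version for $m=\infty$ unless some component $j>m$ switches in $B$. By Lemma 1,
\begin{equation}\label{trunc}
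\|W_B^m-W_B^\infty\|_2+\|V_B^m-V_B^\infty\|_2\le C\sqrt L\,(Lb^{-m})^{1/4}.
\end{equation}

Second, $\xi_B$ is independent of $X_u^m$. It is also independent of $X_v^m$, which is uniform given the switches and the noise. Hence
\begin{equation}\label{ends}
E[W_B^m|X_u^m]=E[W_B^m|X_v^m]=0,
\end{equation}
and the $W_B^m$ of consecutive blocks are martingale differences. Let $\iota^m(L)=\operatorname{tr}I_L^m$, and split $B$ into sub-blocks $J$ of length $\ell$. By the Markov property, $\sum_JW_J^m$ is the conditional expectation of $\xi_B$ given $z_B^m$ and the states at the ends of all the $J$. So $W_B^m$ is a projection of $\sum_JW_J^m$. It follows that $I_\ell^m-I_L^m$ is positive semidefinite and
\begin{equation}\label{pyth}
\Big\|\sum_JW_J^m-W_B^m\Big\|_2^2=L\{\iota^m(\ell)-\iota^m(L)\}.
\end{equation}

Third, add the paths of the components $j>m$ to the conditioning variables of $W_B^m$. The result determines the conditioning variables of $W_B^\infty$. The conditional expectation of $\xi_B$ becomes $W_B^m$ plus the terms $j>m$ of $\xi_B$, which are independent of it. Therefore
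\begin{equation}\label{mono}
\iota^\infty(L)\le\iota^m(L)+C\sum_{j>m}j^2b^{-j}.
\end{equation}

Next consider $n$ consecutive blocks in the model with $m\le\infty$ components. Let $D_B$ be a fixed scalar function of $(X_t^m)_{u\le t\le v}$ and $(\varepsilon_t)_{t\in B}$. Put $d^+(x)=E[D_B|X_u^m=x]$ and $d^-(x)=E[D_B|X_v^m=x]$. The Walsh functions $\prod_{j\in A}(2x_j-1)$, for finite $A$, form an orthonormal eigenbasis of the transition operator, with eigenvalues $\lambda_A=\prod_{j\in A}(1-\gamma_j)$. With hats denoting Walsh coefficients, the covariance of blocks $r\ge1$ apart is $\sum_{A\ne\emptyset}\hat d^-(A)\hat d^+(A)\lambda_A^{(r-1)L}$. Thus
\begin{equation}\label{cov}
\Var\sum_BD_B\le n\big(\Var D_B+2\|d^+\|_*\|d^-\|_*\big),\qquad \|d\|_*^2=\sum_{A\ne\emptyset}\frac{\hat d(A)^2}{1-\lambda_A^L}.
\end{equation}
If $A$ contains an index at most $j$, then $(1-\lambda_A^L)^{-1}\le1+(L\gamma_j)^{-1}$. In particular, for $m=k$ and $n=\lfloor T/L\rfloor$,
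\begin{equation}\label{lln}
\Var\Big(\frac1n\sum_BD_B\Big)\le C\|D_B\|_2^2\,\frac{L+b^k}T .
\end{equation}

Call a block statistic \emph{level-free} if it is a fixed function of $\big(\varepsilon_t,\sum_{j\le m}(s_{j,t+1}-s_{j,t})\big)_{t\in B}$. Write $\varsigma_t=2S_t/\sqrt k$. This variable has mean zero, variance one and bounded moments of each order.

\head{Lemma 2:} Let $Q_B$ be level-free.

(a) $\Var\sum_BQ_B\le Cn\|Q_B\|_4^2$.

(b) If $\|Q_B-W_B^m\|_4\le\eta\sqrt L$ with $0<\eta\le1$, then $\Var\sum_B(Q_B-W_B^m)\le CnL\eta^{2/3}$.

(c) If in addition $m=k$, then $\Var\sum_B\varsigma_u(Q_{B,1}-EQ_{B,1}-W_{B,1}^k)\le CnL(\eta^{2/3}+L/\sqrt k)$.

\medskip\noindent\textit{Proof.} Let $Q$ be scalar, centred and level-free, and let $d$ be its conditional mean given $X_u^m$, or given $X_v^m$. Let $\chi$ be either $1$ or, when $m=k$, the affine function $\varsigma$ of the state. We claim that for every $K\ge1$,
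\begin{equation}\label{star}
\|\chi d\|_*\le C\big(K^{1/2}\|d\|_4+K^{-1/4}\|Q\|_4\big).
\end{equation}

Complementing the whole path of component $j$ preserves the law of the process. It changes $Q$ only if that component switches in $B$. This event has probability at most $L\gamma_j$ and is independent of the conditioning state. The conditional H\"older inequality therefore gives
\[
\|d(X)-d(X^{(j)})\|_4\le2(L\gamma_j)^{3/4}\|Q\|_4 .
\]
Let $j_0$ be the number of components with $L\gamma_j\ge1/K$. Write $d=d_0+\sum_{j>j_0}d_j$, where $d_0=E[d|x_1,\dots,x_{j_0}]$ and $d_j=E[d|x_1,\dots,x_j]-E[d|x_1,\dots,x_{j-1}]$. The last display gives $\|d_j\|_4\le(L\gamma_j)^{3/4}\|Q\|_4$.

Each $d_j$ is centred and $\chi$ is affine, so every non-constant Walsh term of $\chi d_j$ contains an index at most $j$. Likewise, every such term of $\chi d_0$ contains an index at most $j_0$. Using $\|\chi d_j\|_2\le\|\chi\|_4\|d_j\|_4$, we get
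\[
\|\chi d_0\|_*\le CK^{1/2}\|d\|_4,\qquad \|\chi d_j\|_*\le C(L\gamma_j)^{1/4}\|Q\|_4\quad(j>j_0).
\]
Summing the geometric series proves \eqref{star}.

Part (a) follows from \eqref{cov} and \eqref{star} with $K=1$. For (b), take $D_B=Q_B-EQ_B-W_B^m$. By \eqref{ends}, $d^\pm$ are conditional means of $Q_B-EQ_B$ alone. Also $\|d^\pm\|_4\le\|D_B\|_4\le2\eta\sqrt L$. With $K=\eta^{-4/3}$, \eqref{star} gives $\|\chi d^\pm\|_*\le C\eta^{1/3}\sqrt L$, and \eqref{cov} applies.

For (c), use the first coordinates of $D_B$ and $d^\pm$. The two conditional means of $\varsigma_uD_{B,1}$ are $\varsigma d^+$ and
\[
\varsigma d^-+E[(\varsigma_u-\varsigma_v)(Q_{B,1}-EQ_{B,1})\mid X_v^k].
\]
No term in $W_{B,1}^k$ appears, because $\xi_{B,1}$ is independent of the states. The variable inside the last expectation is level-free, with $L^4$ norm at most $CL^{3/2}/\sqrt k$ when $\|Q_B\|_8\le C\sqrt L$. In general, H\"older's inequality gives this bound in $L^3$. For $\chi=1$, the proof of \eqref{star} works in $L^3$, with $(L\gamma_j)^{2/3}$ in place of $(L\gamma_j)^{3/4}$, and yields $\|d\|_*\le C\|Q\|_3$. So the extra term has $\|\cdot\|_*$ norm at most $CL^{3/2}/\sqrt k$, and \eqref{cov} gives (c). \done

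\subsection{Proof of Proposition 1}

\textit{Part (i).} Squared increments of $y$ at lags up to three are level-free on blocks of length four. Splitting the dates into residue classes, Lemma 2(a) gives $\hat\Gamma-\Gamma=O_P(T^{-1/2})$. Hence $\vartheta^{(0)}-\vartheta_T=O_P(T^{-1/2}+b^{-k})=o_P(1/k)$.

We have $S_t^2=k/4+\frac12\sum_{i<j}(2s_{i,t}-1)(2s_{j,t}-1)$. Distinct Walsh functions are uncorrelated at all lags, so
\[
\Var\overline{S^2}\le\sum_{i\le k}\frac{C(k-i)}{T\gamma_i}\le\frac{Cb^k}T\to0,\qquad \Var\bar S\le\frac{Cb^k}T\to0 .
\]
The sample covariance of $S_t$ and $\varepsilon_t$ is $O_P(\sqrt{k/T})$. Thus $s_y^2-\Var\varepsilon_t=a^2k/4+o_P(1)$ and $P(\hat k=k)\to1$. Also $\tilde c-c=o_P(1)$.

On a fixed neighbourhood of $\vartheta^0$, the map \eqref{iter} has Lipschitz constant $o_P(1)$, and it moves $\vartheta_T$ by $O_P(T^{-1/2})$. Therefore $\tilde\vartheta-\vartheta_T=O_P(T^{-1/2})$.

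After rounding, $\tilde a$ lies with high probability in a deterministic set of bounded size. We may thus treat $\kappa=\omega a-2\pi$ as deterministic and $O(T^{-1/2})$. Since $e^{2\pi\ii S_t}=(-1)^k$,
\[
Z_t=e^{\ii\omega(c-\tilde c)}e^{\ii\kappa S_t}(1+e_t),\qquad e_t=e^{\ii\omega\varepsilon_t}/\varphi(\omega)-1 .
\]
The $e_t$ are bounded, centred, i.i.d. and independent of the states. Moreover, $e^{\ii\kappa S_t}=1+\ii\kappa S_t+O(k^2/T)$. Hence $\bar Z=e^{\ii\omega(c-\tilde c)}\{1+O_P(T^{-1/2})\}$, and $c^\dagger-c=O_P(T^{-1/2})$.

Put $x_t=y_{t-1}-\bar y$, so that $\sum_tx_t=O_P(\sqrt k)$. The identity $2S_{t-1}S_t=S_{t-1}^2+S_t^2-(S_t-S_{t-1})^2$ gives $T^{-1}\sum_tx_tS_t=ak/4+O_P(1)$. Writing $x_t=(y_{t-1}-c)-(\bar y-c)$ and using the orthogonality of martingale differences gives $T^{-1}\sum_tx_te^{\ii\kappa S_t}e_t=O_P(\sqrt{k/T})$. Consequently
\[
\frac1T\sum_tx_t\operatorname{Im}(Z_t/\bar Z)=\frac{\kappa ak}4+O_P(\sqrt{k/T}),
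\]
and $a^\dagger=(2\pi+\kappa)/\omega+O_P((Tk)^{-1/2})=a+O_P((Tk)^{-1/2})$.

\textit{Part (ii).} Let $p=\frac12(1-g_k)^T$, and let $P_0$ be the law of the data under $(k-1,m_0\sigma^2)$. With probability at least $p$, component $k$ stays at $m_0$ throughout the sample, and likewise for $2-m_0$. Since $e^a(2-m_0)=m_0$, each of the three laws dominates the measure $pP_0$. For a test with rejection region $A$, the two errors therefore sum to at least $pP_0(A)+pP_0(A^c)=p$. \done

\subsection{The Pseudo-Score and the Exact Score}

\head{Lemma 3:} Under A1--A3, with $\beta=\theta_T$, we have $\Var\Delta_T\to\mathcal I$, $\hat{\mathcal I}\to_P\mathcal I$ and
\[
E\big|\Psi_T(y;\theta_T)-E\Psi_T(y;\theta_T)-\Delta_T\big|\to0 .
\]

\noindent\textit{Proof.} Let $x_B$ be the block generated by \eqref{model} from the first $m$ components, and let $\mathcal E=\{|x_u-c|\le a(m+L)\}$. Log-concave densities have exponential tails, so $P(\mathcal E^c)\le P(|\varepsilon_u|>aL)$ decays faster than any power of $L$. By A3, so does the probability that some component $j>m$ switches in $B$.

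Outside these two events, Fisher's identity shows that the ratio in \eqref{U} equals $\tilde V_B=E[\xi_B\mid\langle x_B\rangle,1_{\mathcal E}]$. Lemma 1 gives $\|\tilde V_B-V_B^m\|_2=o(\sqrt L)$. The probability that $\tilde V_B$ is clipped also decays faster than any power of $L$, and $|U_B|\le CL$ always. Combining these facts with \eqref{trunc} and Proposition 5,
\begin{equation}\label{UW}
\|U_B-W_B^k\|_4=o(\sqrt L).
\end{equation}
By shift invariance, $U_B$ is level-free. Also $EU_BU_B'/L\to I(\vartheta^0)$, so \eqref{lln} gives $\hat{\mathcal I}\to_P\mathcal I$.

In the rest of Appendix A, we drop the terms $j>k$ from $\xi_t$, which does not change $W_B^k$. The normalized complete-data score is $\Delta^*=T^{-1/2}\sum_t(\xi_t',\varsigma_t\xi_{t,1})'$, and $\Delta_T=E[\Delta^*|y]$. Let $\mathcal G$ be generated by $y$ and the states at all block ends, and put $\mu=EU_B$. Define
\begin{gather*}
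\Delta^\circ=\frac1{\sqrt T}\sum_B\binom{\xi_B}{\varsigma_u\xi_{B,1}},\qquad
\Delta^+=E[\Delta^\circ|\mathcal G]=\frac1{\sqrt T}\sum_B\binom{W_B^k}{\varsigma_uW_{B,1}^k},\\
\Psi^\circ=\frac1{\sqrt T}\sum_B\binom{U_B-\mu}{2(y_u-c)(U_{B,1}-\mu_1)/(a\sqrt k)}.
\end{gather*}
Then $\|\Delta^*-\Delta^\circ\|_2^2\le C(L^2/k+L/T)\to0$.

Note that $2(y_u-c)/(a\sqrt k)=\varsigma_u+2\varepsilon_u/(a\sqrt k)$. By Lemma 2(a), the term in $\varepsilon_u$ contributes $O(L/k)$ to the variance of $\Psi^\circ$. Lemma 2(b), Lemma 2(c) and \eqref{UW} then give $\|\Psi^\circ-E\Psi^\circ-\Delta^+\|_2\to0$. Since $\Psi^\circ$ is a function of $y$, conditioning on $y$ yields
\begin{equation}\label{close}
\|\Delta_T-\Delta^+\|_2\to0,\qquad\|\Psi^\circ-E\Psi^\circ-\Delta_T\|_2\to0 .
\end{equation}

The first three coordinates of $\Psi_T-\Psi^\circ$ are constant. The fourth is $-2(\bar y_*-c)\Psi_1^\circ/(a\sqrt k)$. By \eqref{cov}, $\|\bar y_*-c\|_2^2\le C(1+k/n+b^k/T)$, which is bounded. So the fourth coordinate is $O(k^{-1/2})$ in $L^1$, and the claim about $\Psi_T$ follows.

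Finally, $\Delta^+$ is a sum of martingale differences, so its variance is determined by $E[\varsigma_u^rW_B^kW_B^{k\prime}]/L$ for $r=0,1,2$. With error $o(1)$, we may replace $W_B^k$ by $W_B^m$ and remove the first $m$ components from $\varsigma_u$. The two factors are then independent, and the three limits are $I(\vartheta^0)$, $0$ and $I(\vartheta^0)$. Hence $\Var\Delta^+\to\mathcal I$, and \eqref{close} completes the proof. \done

\subsection{Proof of Proposition 2}

Choose any $L$ and $m$ satisfying A3. Passing to a subsequence, assume $h_T\to h$. Let $\Lambda^*$ be the likelihood ratio when the states are observed along with $y$. Its logarithm has two parts.

The first is $\sum_t\{\log f(\varepsilon_t-\delta_t)-\log f(\varepsilon_t)\}$, where $\delta_t=(h_{T,1}+h_{T,4}\varsigma_t)/\sqrt T$ and $|\delta_t|\le C\sqrt{k/T}$. The second is the Bernoulli log-likelihood ratio of the $F_{j,t}$. Along the perturbation, the third derivatives of its terms are bounded by $Cj^3(F_{j,t}+g_j)$, because $k/\sqrt T\to0$. By A1, a second-order Taylor expansion has remainder $O_P(T^{-1/2})$. Applying \eqref{lln} with blocks of length one, and the martingale central limit theorem,
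\[
\log\Lambda^*=h'\Delta^*-\tfrac12h'\mathcal I^*h+o_P(1),\qquad\Delta^*\to_dN(0,\mathcal I^*),\qquad \mathcal I^*=\lim\Var\Delta^* .
\]

Given $\mathcal G$, the vector $\Delta^\circ-\Delta^+$ is a sum of independent centred block terms. Their fourth moments sum to $O(L/T)$ in expectation. The conditional variance has mean $\Var\Delta^\circ-\Var\Delta^+\to\mathcal I^*-\mathcal I$, and it concentrates by \eqref{lln}. Lyapunov's theorem and \eqref{close} give, for each $x\in\mathbb R^4$,
\begin{equation}\label{cf}
E\big[e^{\ii x'(\Delta^*-\Delta_T)}\mid y\big]\to_Pe^{-x'(\mathcal I^*-\mathcal I)x/2}.
\end{equation}
Multiplying by $e^{\ii x'\Delta_T}$ and taking expectations shows that $\Delta_T\to_dN(0,\mathcal I)$.

The observed likelihood ratio is $\Lambda=E[\Lambda^*|y]$. For any $K>0$,
\[
\Lambda\ge e^{h'\Delta_T}E\big[\min(K,e^{-h'\Delta_T}\Lambda^*)\mid y\big].
\]
By \eqref{cf}, the conditional expectation converges in probability to a constant, which increases to $e^{-h'\mathcal Ih/2}$ as $K\to\infty$. Thus $(\Lambda_0-\Lambda)^+\to_P0$, where $\Lambda_0=\exp(h'\Delta_T-\frac12h'\mathcal Ih)$. The weak limit of $\Lambda_0$ is positive with mean one, so $\liminf E\min(\Lambda,\Lambda_0)\ge1=E\Lambda$. Hence $E(\Lambda-\Lambda_0)^+\to0$, which proves the expansion.

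Suppose that $h'\mathcal Ih=0$ for some $h\ne0$. For each fixed $\lambda$, the laws at $\theta_T$ and $\theta_T+\lambda R_T^{-1}h$ then merge in total variation. The same holds for some $\lambda_T\to\infty$ that is slow enough to preserve A2. This contradicts Proposition 1(i), applied to both sequences. So $\mathcal I$ is positive definite. \done

\subsection{Proof of Proposition 3}

Work on the event $\hat k=k$. Let $\beta_T=\theta_T+R_T^{-1}h_T$, with $h_T$ deterministic and bounded. Proposition 2 holds at both $\theta_T$ and $\beta_T$, and the two sequences of laws are mutually contiguous. Comparing the two expansions of $\log l_T(\beta_T+R_T^{-1}x)$ shows that the normalized score at $\beta_T$ is $\Delta_T-\mathcal Ih_T+o_P(1)$. Lemma 3 at $\beta_T$ and contiguity give $\hat{\mathcal I}\to_P\mathcal I$ and
\[
\Psi_T(y;\beta_T)-E_{\beta_T}\Psi_T(\cdot\,;\beta_T)=\Delta_T-\mathcal Ih_T+o_P(1).
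\]
For paths simulated at $\beta_T$, Lemma 3 also gives
\[
\frac1H\sum_l\Psi_T(\tilde y^{(l)};\beta_T)-E_{\beta_T}\Psi_T(\cdot\,;\beta_T)=\frac1H\sum_l\Delta_T^{(l)}+o_P(1),
\]
uniformly in $H$. The $\Delta_T^{(l)}$ are the normalized exact scores of those paths. They are i.i.d., independent of $y$, centred and asymptotically $N(0,\mathcal I)$, with variance tending to $\mathcal I$.

By Proposition 1 and the rounding, $\hat\beta_T$ belongs, with probability arbitrarily close to one, to a bounded number of such sequences $\beta_T$. We may therefore substitute it in the last two displays. Then \eqref{AML} becomes
\[
R_T(\hat\theta_{T,H}-\theta_T)=\mathcal I^{-1}\Big(\Delta_T-\frac1H\sum_l\Delta_T^{(l)}\Big)+o_P(1).
\]
Given $y$, the simulated average is asymptotically $N(0,\mathcal I/H)$ for fixed $H$, and it vanishes if $H\to\infty$. Both limits follow.

The transition matrix for $m$ components is a Kronecker product. So $p_m$ and $\nabla p_m$ cost $O(Lm2^m)$ operations for each block and each of the $O(L+m)$ values of $\nu$. Simulating a path by drawing holding times costs $O(T+k)$ on average, since $\sum_j\gamma_j$ is bounded. The preliminary estimator costs $O(T)$. \done

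\section{The Filter: Proof of Proposition 4}

Lorentzian polynomials form a class of homogeneous polynomials with non-negative coefficients. We use the following results of Br\"and\'en and Huh (2020).

\begin{itemize}
\item[(L1)] Linear forms with non-negative coefficients are Lorentzian. So are quadratic forms with non-negative coefficients and at most one positive eigenvalue. So is $\sum_{i=0}^N\binom Ni\alpha_iw^iv^{N-i}$ for any positive log-concave sequence $(\alpha_i)$ (their Sections 2.1 and 2.4). Products of Lorentzian polynomials are Lorentzian (Corollary 2.32).
\item[(L2)] Each non-zero partial derivative, of any order, of a Lorentzian polynomial is log-concave on the open positive orthant (Theorem 2.30).
\item[(L3)] Let $\mathcal T$ be a linear operator on polynomials of degree at most $\kappa_i$ in $w_i$, which shifts total degree by a fixed amount. If its symbol $\sum_{0\le\alpha\le\kappa}\binom\kappa\alpha\mathcal T(w^\alpha)v^{\kappa-\alpha}$ is Lorentzian, then $\mathcal T$ preserves Lorentzian polynomials (Theorem 3.2).
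\end{itemize}

\subsection{The Filter is Lorentzian}

We show by induction that $\sum_x\pi(x)z^xw^{N-|x|}$ is Lorentzian for some $N\ge m$. At $t=0$, with $N=m$, it is a product of linear forms.

The Bayes update multiplies $z^xw^i$ by $\alpha_i=f(y_t-a(N-i))$, up to normalization. This sequence is log-concave. The symbol of the operator is
\[
\prod_{j=1}^m(z_j+v_j)\ \sum_{i=0}^N\binom Ni\alpha_iw^iv_0^{N-i},
\]
which is Lorentzian by (L1).

The prediction step is a composition of one operator for each component. With $g=g_j$, the operator for component $j$ commutes with multiplication by $w$ and by the other $z_i$. It maps
\[
1\mapsto(1-g)w+gz_j,\qquad z_j\mapsto w\{gw+(1-g)z_j\},
\]
and so raises $N$ by one. Its symbol is $(w+v_0)^N\prod_{i\ne j}(z_i+v_i)$ times
\[
q=gw^2+(1-g)w(z_j+v_j)+gz_jv_j .
\]
On the plane $w=-(z_j+v_j)/2$ we have $z_jv_j\le w^2$, so $q\le(4g-2)w^2\le0$. Hence $q$ has at most one positive eigenvalue. By (L1) and (L3), both steps preserve the Lorentzian property.

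\subsection{The Poincar\'e Inequality}

Let $p(z)=\sum_x\pi(x)z^x$, and view $X\sim\pi$ as a subset of $\{1,\dots,m\}$. Reveal each element of $X$ at an independent uniform time in $[0,1]$, and let $A_s$ be the set revealed by time $s$. Given this history, $X\setminus A_s$ has generating polynomial proportional to $(\partial^{A_s}p)((1-s)z)$. This is log-concave by (L2), on setting $w=1$.

Write $\mu_j$ for the conditional probability that $j\in X\setminus A_s$, and use the subscript $s$ for conditional moments. The Hessian of the log generating polynomial at $z=\one$ is the covariance matrix of $X\setminus A_s$ minus $\diag(\mu)$. So this covariance matrix is at most $\diag(\mu)$, and the Cauchy--Schwarz inequality gives
\[
\sum_{j:\,\mu_j>0}\frac{\Cov_s(G,x_j)^2}{\mu_j}\le\Var_sG .
\]
Element $j$ is revealed with intensity $\mu_j/(1-s)$, and the martingale $E_sG$ then jumps by $\Cov_s(G,x_j)/\mu_j$. Thus $v(s)=E\Var_sG$ satisfies $v'(s)\ge-v(s)/(1-s)$. It follows that
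\[
\Var_\pi G=v(0)\le\frac{v(s)}{1-s}\le\frac{E|G(X)-G(A_s)|^2}{1-s}.
\]
As $s\to1$, the right side tends to $\sum_x\pi(x)\sum_{j\in x}|G(x)-G(x^{(j)})|^2$. \done

\section{Localization of the Score: Proof of Proposition 5}

Take $B=[0,L)$ and, for finite $m$, write $y_t^m=a|X_t^m|+\varepsilon_t$. The next lemma says that if revealing intermediate states adds little information, then the end states can be dropped as well.

\subsection{Removing the End States}

\head{Lemma 4:} For every $M\ge1$ and $\eta>0$, there are $\delta>0$ and $L_0$ with the following property. Suppose that $L\ge L_0$, $b^m\le ML$, $\ell$ divides $L$, $\ell\le L^{1/3}$ and $\iota^m(\ell)-\iota^m(L)\le\delta$. Then
\[
\|W_B^m-E[W_B^m|y_B^m]\|_2\le\eta\sqrt L .
\]

\noindent\textit{Proof.} Omit the superscript $m$, and drop the terms $j>m$ from $\xi_t$. Then $\xi_t$ is a function of $(X_t,X_{t+1},y_t)$. Split $B$ into sub-blocks $J$ of length $\ell$, and put
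\[
N_J=\xi_J-W_J,\qquad\zeta=\sum_JW_J=\xi_B-\sum_JN_J .
\]
Each $N_J$ has mean zero given $y_B$ and all the states not strictly between the two ends of $J$. Let $\mathcal D(\cdot)$ be the squared $L^2$ distance from $\zeta$ to the functions of the listed variables, divided by $L$.

Let $\mathcal A$ be either $\sigma(X_0)$ or the trivial $\sigma$-field. We claim that for $0<\delta\le1$,
\begin{equation}\label{claim}
\mathcal D(\mathcal A,y_B,X_L)\le\delta\quad\Longrightarrow\quad\mathcal D(\mathcal A,y_B)\le CM\big(\sqrt\delta+L^{-1/6}\big).
\end{equation}

\textit{Choice of a date.} Consider the decreasing $\sigma$-fields $\mathcal R_t=\mathcal A\vee\sigma(y_B,X_t,\dots,X_L)$. For $1\le t\le L$, let $\Pi_t=E[\cdot|\mathcal R_{t-1}]-E[\cdot|\mathcal R_t]$. The hypothesis of \eqref{claim} says that $\sum_t\|\Pi_t\zeta\|_2^2\le\delta L$. So we can fix $t\geq 1$ with
\[
L-t\le\sqrt\delta L,\qquad\|\Pi_t\zeta\|_2^2\le\sqrt\delta .
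\]
For each date $s$, put $G_s=E[\xi_{[0,s)}\mid\mathcal A,y_{[0,s)},X_s]$. By the Markov property, $E[\xi_B|\mathcal R_s]=G_s+\xi_{[s,L)}$.

If $J\subset[0,t)$, then $E[N_J|\mathcal R_t]=0$. If $J\subset[t,L)$, then $N_J$ is $\mathcal R_t$-measurable. At most one other sub-block remains, and the $N_J$ are orthogonal. Hence $\|E[\zeta|\mathcal R_t]-G_t\|_2^2\le C(L-t+\ell)$. Since $\|\zeta-E[\zeta|\mathcal R_t]\|_2^2\le\delta L$,
\begin{equation}\label{zetaG}
\|\zeta-G_t\|_2^2\le C(\sqrt\delta L+\ell).
\end{equation}

\textit{Sensitivity of $G_t$ to the state.} By the same observations, $\Pi_tN_J=0$ except for the sub-block $J^*$ that contains $t-1$. Therefore
\[
d:=G_{t-1}+\xi_{t-1}-G_t=\Pi_t\xi_B=\Pi_t\zeta+\Pi_tN_{J^*},\qquad\|\Pi_tN_{J^*}\|_4\le C\sqrt\ell .
\]
The variable $d$ is a function of $(X_0,\dots,X_t,y_{[0,t)})$. For such functions, let the superscript $(j)$ mean that $X_t$ is replaced by $X_t^{(j)}$. This changes only $F_{j,t-1}$, because $y_t$ is not among the arguments. Hence $E|d^{(j)}|^2=E[|d|^2\rho_j]$, where $\rho_j=(1-g_j)/g_j$ if $F_{j,t-1}=1$ and $\rho_j=g_j/(1-g_j)$ otherwise. Both $\rho_j$ and $E\rho_j^2$ are at most $1/g_j$. We use the first bound for $\Pi_t\zeta$, and the second with Cauchy--Schwarz for $\Pi_tN_{J^*}$. This gives
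\[
E|d|^2+E|d^{(j)}|^2\le C\big(\sqrt\delta\,g_j^{-1}+\ell g_j^{-1/2}\big).
\]
Now $G_t^{(j)}-G_t=(\xi_{t-1}^{(j)}-\xi_{t-1})-(d^{(j)}-d)$, and $|\xi_{t-1}^{(j)}-\xi_{t-1}|\le Cj$. Proposition 4, applied to the law of $X_t$ given $(\mathcal A,y_{[0,t)})$, yields
\[
\big\|G_t-E[G_t|\mathcal A,y_{[0,t)}]\big\|_2^2\le\sum_{j\le m}E|G_t^{(j)}-G_t|^2\le C\big(\sqrt\delta\,b^m+\ell b^{m/2}\big).
\]
Together with \eqref{zetaG}, $b^m\le ML$ and $\ell\le L^{1/3}$, this proves \eqref{claim}.

\textit{The two ends.} By \eqref{pyth}, $\mathcal D(X_0,y_B,X_L)\le\delta$. Applying \eqref{claim} with $\mathcal A=\sigma(X_0)$ makes $\mathcal D(X_0,y_B)$ as small as we wish, for small $\delta$ and large $L$.

The time reversal $t\mapsto L-t$ preserves the law of $(X_t,\varepsilon_t)_{0\le t\le L}$. It leaves $\xi_B+(\psi(\varepsilon_L),0,0)'$ unchanged. It also permutes the $N_J$, since $N_J$ does not involve the noise at the ends of $J$. So it changes $\zeta$ by $O(1)$ in $L^2$, and
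\[
\mathcal D(X_L,y_B,y_L)\le2\mathcal D(X_0,y_B)+C/L .
\]
Given $X_L$, the observation $y_L$ adds only the independent variable $\varepsilon_L$, so it can be dropped on the left. A second application of \eqref{claim}, with $\mathcal A$ trivial, now makes $\mathcal D(y_B)$ as small as we wish. Finally, $\|\zeta-W_B\|_2^2\le\delta L$ by \eqref{pyth}. \done

\subsection{Removing the Level}

\head{Lemma 5:} For every $\eta>0$, there are $\delta>0$ and $L_0$ with the following property. If $L\ge L_0$, $\ell$ divides $L$, $\ell\le L^{1/3}$ and $\iota^\infty(\ell)-\iota^\infty(L)\le\delta$, then $\|W_B^\infty-V_B^\infty\|_4\le\eta\sqrt L$.

\medskip\noindent\textit{Proof.} By interpolation, it suffices to bound the $L^2$ norm. Fix an integer $K\ge2$. Let $m'$ be the least integer with $b^{m'}\ge KL$, and let $m''=m'+K$. Then $b^{m''}\le ML$, where $M$ depends only on $K$ and the compact set. By \eqref{trunc} for blocks of length $\ell$, and by \eqref{mono},
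\[
\iota^{m''}(\ell)-\iota^{m''}(L)\le\delta+C(\ell/L)^{1/4}+C\sum_{j>m''}j^2b^{-j}.
\]
The last two terms vanish as $L\to\infty$. For small $\delta$ and large $L$, Lemma 4 thus applies to $m''$ with tolerance $K^{-1/4}$. By \eqref{trunc}, $\|W_B^{m'}-W_B^{m''}\|_2\le CK^{-1/4}\sqrt L$. Hence
\begin{equation}\label{level}
\|W_B^{m'}-E[W_B^{m'}|y_B^{m''}]\|_2\le CK^{-1/4}\sqrt L .
\end{equation}

A vector $z\in\mathbb R^L$ with mean $\bar z$ is equivalent to the pair $(\langle z\rangle,\lfloor\bar z/a\rfloor)$. With probability at least $1-C/K$, no component $j>m'$ switches in $B$. The pair for $y_B^{m''}$ then equals $(\langle y_B^{m'}\rangle,R+N)$, where
\[
R=\lfloor\bar y_B^{m'}/a\rfloor,\qquad N=\sum_{m'<j\le m''}s_{j,0}\sim\text{Binomial}(K,1/2).
\]
The variable $N$ is independent of the noise and of the first $m'$ components. Moreover,
\[
\Var\bar y_B^{m'}\le C+C\sum_{j\le m'}\min\{1,(L\gamma_j)^{-1}\}\le C\log K,
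\]
so $E|R-r|\le C\sqrt{\log K}$ for some integer $r$.

Shifting $N$ by an integer $i$ changes its law by at most $C|i|/\sqrt K$ in total variation. Couple $R+N$ maximally with a copy of $r+N$, conditionally on the noise and the first $m'$ components. This produces a variable $N'$, independent of those variables, with $P(R+N\ne N')\le C\sqrt{(\log K)/K}$. By Lemma 1, $E[W_B^{m'}|y_B^{m''}]$ is within $C\sqrt L\{(\log K)/K\}^{1/8}$, in $L^2$, of
\[
E[W_B^{m'}\mid\langle y_B^{m'}\rangle,N']=V_B^{m'} .
\]
Combine this with \eqref{level} and \eqref{trunc}, and choose $K$ large. \done

\subsection{Completion of the Proof}

All block lengths are now powers of two. Fix $\eta\le1$, and take $\delta$ and $L_0$ from Lemma 5. By \eqref{pyth}, $\iota^\infty$ is non-increasing, and it lies in $[0,C]$. Consider the pairs $(\ell,\ell^3)$ with $\ell=2^{3^r}\ge L_0$. Among the first $\lceil C/\delta\rceil$ of them, one has $\iota^\infty(\ell)-\iota^\infty(\ell^3)\le\delta$. Put $L^*=\ell^3$. Although $L^*$ depends on $\vartheta$, it is bounded by a number $L_1$ that does not.

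Lemma 5 applies to blocks $B$ of length $L^*$. Split $[0,L')$ into such blocks, for any $L'\ge L^*$. The $V_B^\infty$ are centred and level-free, and their sum is a function of $z^\infty_{[0,L')}$. By the projection property behind \eqref{pyth}, and by Lemma 2(b),
\[
L'\{\iota^\infty(L^*)-\iota^\infty(L')\}\le\Big\|\sum_B(W_B^\infty-V_B^\infty)\Big\|_2^2\le CL'\eta^{2/3}.
\]
Thus $\iota^\infty(L)-\iota^\infty(L')\le C\eta^{2/3}$ whenever $L'\ge L\ge L_1$. Since $\eta$ is arbitrary, the decreasing matrices $I_L^\infty$ converge uniformly.

It follows that, for each $\delta>0$, the hypothesis of Lemma 5 holds for all large $L$, uniformly in $\vartheta$, with $\ell$ the largest power of two not exceeding $L^{1/3}$. Hence $\|W_B^\infty-V_B^\infty\|_4=o(\sqrt L)$ uniformly.

It remains to prove continuity. For finite $m$ and $L$, there are finitely many latent paths, and their probabilities are positive and continuous in $\vartheta$. For each path and each value of the noise, $W_B^m$ is continuous in $\vartheta$. It is also bounded in $L^4$, so $I_L^m$ is continuous. By \eqref{trunc} and uniform convergence, so are $I_L^\infty$ and $I$. \done

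\end{document}
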